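# Sharp worst-case error estimates for the spectrum of the graph Laplacian with a discontinuous kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues of the graph Laplacian on an arbitrary point cloud within $\infty$-transportation distance $\varepsilon$ of a measure on an $m$-dimensional submanifold of $\mathbb R^d$. For bandwidth $h$, García Trillos, Gerlach, Hein and Slepčev bound their error by $O(h+\varepsilon/h)$, which gives the rate $\sqrt\varepsilon$. We determine how far this can be improved for the unweighted proximity graph, and for every other admissible kernel with a jump. In mean square over bandwidths in $[h,2h]$, the optimal worst-case rate is exactly $\varepsilon^{6/7}$ for $m=2$, $\varepsilon\log^{1/4}(1/\varepsilon)$ for $m=3$, and $\varepsilon$ for $m\ge4$. This holds on every closed manifold, for every positive Lipschitz density, and for all but finitely many eigenvalues. The lower bounds also hold at each single bandwidth. There we prove the rate $\varepsilon^{2m/(2m+1)}$, and show that matching the lower bound on surfaces would settle the Gauss circle problem.

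### Notation

- $\mathcal M$: a smooth compact connected submanifold of $\mathbb R^d$ without boundary, of dimension $m\ge2$.
- $d(x,y)$, $B_{\mathcal M}(x,s)$: geodesic distance and geodesic balls.
- $B(z,s)$, $B(s)$: open balls in $\mathbb R^m$, the latter centered at $0$.
- $\mu$, $p$: a probability measure on $\mathcal M$ and its positive Lipschitz density.
- $X$, $\mu_n$: a set of $n$ points in $\mathcal M$ and its empirical measure.
- $d_\infty$: the $\infty$-transportation distance, that is, the least maximal displacement of a coupling.
- $\varepsilon$, $h$, $\delta$: a bound for $d_\infty(\mu,\mu_n)$, the bandwidth scale, and $\delta=\varepsilon/h$.
- $[z]$: the unit point mass at $z$.
- $P(R)$: the lattice point discrepancy $\#\{j\in\mathbb Z^m:|j|\le R\}-|B(R)|$.

## 1 Introduction

Spectral methods in data analysis replace the Laplace–Beltrami operator of an unknown manifold by the Laplacian of a proximity graph. Extending work of Burago, Ivanov and Kurylev [1], García Trillos, Gerlach, Hein and Slepčev [6, Theorem 4 and Corollary 1] proved that
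$$|\lambda_k(X,h)-\lambda_k(\mathcal M)|\le C_k\,(h+\varepsilon/h)\tag{1.1}$$
whenever $d_\infty(\mu,\mu_n)\le\varepsilon$ and both $h$ and $\varepsilon/h$ are small. They point out that (1.1) needs no assumption on how the points were generated. Their kernels may jump at the edge of the support, so the unweighted graph is included.

In this paper we ask for the true worst-case error under these hypotheses.

For independent samples, the rate of [6] has been improved several times. Calder and García Trillos [3] obtained $n^{-1/(m+4)}$, and García Trillos, Li and Venkatraman [7] obtained $n^{-2/(m+4)}$, both up to logarithms and for smoother densities. Divol [5] bounded the variance in much greater generality and removed the logarithms. These works use independence, and [5, 7] require a continuous kernel. The deterministic estimates of [1, 2, 6] are of first order in $\varepsilon/h$.

We show that the term $\varepsilon/h$ is never sharp. For a kernel with a jump, its correct replacement in mean square is the size of the error in counting lattice points in a ball of radius $h/\varepsilon$. Clouds built from pieces of the cubic lattice attain this size in dimensions two and three, and no cloud is worse.

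### 1.1 Graph construction

Let $\mathcal X_\varepsilon$ be the family of finite sets $X\subset\mathcal M$, of any cardinality, with $d_\infty(\mu,\mu_n)\le\varepsilon$. Since $\mu$ has no atoms, each such $X$ admits a map $T:\mathcal M\to X$ with $T_\sharp\mu=\mu_n$ and $d(x,Tx)\le\varepsilon$.

As in [6], the kernel $\eta:[0,\infty)\to[0,\infty)$ is nonincreasing, vanishes on $(1,\infty)$, is Lipschitz on $[0,1]$, and satisfies $\eta(1/2)>0$ and $\int_{\mathbb R^m}\eta(|z|)dz=1$. Thus
$$\eta(s)=\eta(1)\mathbf 1_{s\le1}+\int_0^1|\eta'(u)|\,\mathbf 1_{s\le u}\,du .\tag{1.2}$$
Put $\sigma=\int z_1^2\,\eta(|z|)dz$. At bandwidth $r$, two points $x,y\in X$ are joined with weight proportional to $\eta(|x-y|/r)$. Our main interest is the case $\eta(1)>0$.

### 1.2 Dirichlet forms and Laplacians

For finite signed measures $\alpha,\beta$ on $\mathcal M$ define
$$b_r^{\alpha,\beta}(f,g)=\frac1{\sigma r^{m+2}}\iint\eta\Big(\frac{|x-y|}r\Big)(f(x)-f(y))(g(x)-g(y))\,d\alpha(x)d\beta(y).$$
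Write $b_r^\alpha=b_r^{\alpha,\alpha}$ and $b(f)=b(f,f)$. The unnormalized graph Laplacian is the operator of the form $b_r^{\mu_n}$ on $L^2(\mu_n)$. Its eigenvalues are $\lambda_1(X,r)\le\lambda_2(X,r)\le\cdots$.

The continuum operator $\Delta f=-p^{-1}\operatorname{div}(p^2\nabla f)$ corresponds to the form $D(f,g)=\int\langle\nabla f,\nabla g\rangle p^2\,d\mathrm{Vol}$ on $L^2(\mu)$. Its eigenvalues are $0=\lambda_1(\mathcal M)<\lambda_2(\mathcal M)\le\cdots$. For functions on $\mathcal M$, $\|\cdot\|$ is the norm of $L^2(\mu)$.

### 1.3 Main results

Fix $k\ge2$. We consider the worst-case error at one bandwidth and in mean square over bandwidths:
$$\mathrm{err}_k(\varepsilon,h)=\sup_{X\in\mathcal X_\varepsilon}|\lambda_k(X,h)-\lambda_k(\mathcal M)|,$$
$$\overline{\mathrm{err}}_k(\varepsilon,h)=\sup_{X\in\mathcal X_\varepsilon}\Big(\int_1^2|\lambda_k(X,th)-\lambda_k(\mathcal M)|^2dt\Big)^{1/2}.$$
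The second is the risk when an adversary fixes the cloud and the bandwidth is then drawn uniformly from $[h,2h]$.

Positive constants $c,C$, and those implicit in $O$ and $\asymp$, may depend on $\mathcal M,p,\eta,k$.

**Assumption.** Throughout, $0<h\le c_*$ and $0<\delta=\varepsilon/h\le c_*$, where $c_*$ is a sufficiently small constant of this kind.

#### 1.3.1 Worst-case error of eigenvalues

Set
$$\Omega(\delta)=\begin{cases}\delta^{3/2},&m=2,\\ \delta^2\sqrt{\log(1/\delta)},&m=3,\\ \delta^2,&m\ge4.\end{cases}$$

**Theorem 1.** *Let $\eta(1)>0$. There is $k_0=k_0(\mathcal M,p,\eta)$ such that for every $k\ge k_0$,*
$$\overline{\mathrm{err}}_k(\varepsilon,h)\asymp h^2+\Omega(\varepsilon/h).$$
*Consequently, as $\varepsilon\to0$,*
$$\inf_h\overline{\mathrm{err}}_k(\varepsilon,h)\asymp\begin{cases}\varepsilon^{6/7},&m=2,\\ \varepsilon\log^{1/4}(1/\varepsilon),&m=3,\\ \varepsilon,&m\ge4.\end{cases}$$

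The optimal bandwidths are of order $\varepsilon^{3/7}$, $\varepsilon^{1/2}\log^{1/8}(1/\varepsilon)$ and $\varepsilon^{1/2}$, respectively. Theorem 1 follows from two more detailed statements.

**Theorem 2 (Upper bounds).** *For every kernel and every $k\ge2$,*
$$\overline{\mathrm{err}}_k\le C\big(h^2+\Omega(\delta)\big),\qquad \mathrm{err}_k\le C\big(h^2+\delta^{2m/(m+1)}\big).$$

**Theorem 3 (Lower bounds).** *Each of $\mathrm{err}_k$ and $\overline{\mathrm{err}}_k$ is at least*

1. *$ch^2$, for every kernel and every $k\ge k_0$;*
2. *$c\delta^2-Ch^2$, for every kernel and every $k\ge2$;*
3. *$c\,\Omega(\delta)-Ch^2$, if $\eta(1)>0$, $m\in\{2,3\}$ and $k\ge2$.*

A convex combination of part 1 with part 2 or 3 gives the lower bound in Theorem 1. Minimizing over $h$ gives the rates.

**Remark.** The lower bounds concern the worst cloud, not independent samples. We treat only eigenvalues of the unnormalized Laplacian, and unlike [6] we do not track the dependence of constants on $k$.

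#### 1.3.2 A single bandwidth and the circle problem

With $h=\varepsilon^{m/(2m+1)}$, Theorem 2 improves the rate $\sqrt\varepsilon$ of (1.1) to $\varepsilon^{2m/(2m+1)}$ without averaging. We do not determine the exact order of $\mathrm{err}_k$. On surfaces with $\eta(1)>0$, the best exponent of $\delta$ lies in $[4/3,3/2]$. The next result shows what is at stake in this gap.

**Proposition 4.** *Let $\mathcal M=S^1\times S^1\subset\mathbb R^4$, let $p$ be constant, and let $\eta=\pi^{-1}\mathbf 1_{[0,1]}$. If $\mathrm{err}_2\le C(h+\delta^a)$ for some $0<a<2$, then $P(R)=O(R^{2-a})$.*

Thus (1.1) corresponds to Gauss's bound $O(R)$, and Theorem 2 to Sierpiński's bound $O(R^{2/3})$. The estimate for all $a<3/2$ would prove Hardy's conjecture $|P(R)|\le R^{1/2+o(1)}$.

### 1.4 Outline of the approach and discussion

Write $\zeta=\mu_n-\mu$. We show that, up to $O(h^2+\delta^2)$, the eigenvalue error equals $b_r^\zeta(f)$ for an eigenfunction $f$. This uses a residual estimate in the dual energy norm, an idea employed for random clouds in [5, 7]. At scale $h$, the term $b_r^\zeta(f)$ is a signed count of pairs of points within a given distance.

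At a fixed radius we estimate this count by the classical smoothing method for lattice points [9]. Its mean square is an integral of the type introduced by Mattila [13], and studied for well-distributed sets by Iosevich and Rudnev [12]. We bound it by alternating between a measure and its Fourier transform. For lattices, bootstrapping between the two sides is due to Müller [14] and to Iosevich, Sawyer and Seeger [10]; see also [11]. Here positivity on both sides takes the place of Poisson summation, and we give a full proof of the version we need.

For the lower bounds we perturb $\mu$ by copies of one signed measure, placed in patches of size $h$ throughout $\mathcal M$.

### 1.5 Outline

Section 2 contains the Euclidean pair counting estimates. Section 3 compares the Dirichlet forms. Section 4 proves Theorem 2, and Section 5 proves Theorem 3 and Proposition 4.

### 1.6 Some estimates from differential geometry, and quoted results

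For nearby points, $|x-y|\le d(x,y)\le|x-y|+C|x-y|^3$. The Jacobian of $\exp_x$ is $J_x(v)=1+O(|v|^2)$. For a unit vector $v$ and small $s>0$, the derivative of $s\mapsto|x-\exp_x(sv)|$ lies in $[1/2,1]$. With (1.2), these facts give, for $r\in[h,2h]$ and every $x$,
$$\int_{|v|\le3h}\Big|\eta\Big(\frac{|x-\exp_xv|}r\Big)J_x(v)-\eta\Big(\frac{|v|}r\Big)\Big|dv\le Ch^{m+2},\tag{1.3}$$
$$\int\Big|\eta\Big(\frac{|Tx-Ty|}r\Big)-\eta\Big(\frac{|x-y|}r\Big)\Big|d\mu(y)\le Ch^{m-1}\varepsilon.\tag{1.4}$$

Let $\{y_a\}$ be a maximal $h$-separated subset of $\mathcal M$. Choose a partition of unity $\chi_a$, supported in $B_{\mathcal M}(y_a,2h)$, with $|\nabla^j\chi_a|\le Ch^{-j}$ for $j\le2$. Fix $L\ge10$, sufficiently large in terms of $m$ and $\eta$. The balls $B_a=B_{\mathcal M}(y_a,Lh)$ have bounded overlap. On $B_a$ we use the chart $z_a=h^{-1}\exp_{y_a}^{-1}$, for which
$$h^{-1}|x-y|=|z_a(x)-z_a(y)|+O(h^2).\tag{1.5}$$

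Put $\lambda=\lambda_k(\mathcal M)$. Let $\mathcal W$ be its eigenspace, and $\mathcal V$ the span of the eigenfunctions with eigenvalue at most $\lambda$. Since $p$ is Lipschitz, elliptic regularity gives $\mathcal V\subset W^{2,s}$ for all finite $s$, and so $\mathcal V\subset C^1$. For $f\in\mathcal V$ with $\|f\|=1$, set
$$Z_a=1+\Big(h^{-m}\int_{B_a}|\nabla^2f|^{2m}\Big)^{1/(2m)}.$$
Morrey's inequality in normal coordinates at $y_a$, and bounded overlap, give
$$\operatorname{osc}_{B_a}\nabla f\le ChZ_a,\qquad\sum_ah^mZ_a^2\le C.\tag{1.6}$$

Besides (1.1), we use the following results.

**(A)** [6, Theorem 2] For independent samples from $\mu$, $d_\infty(\mu,\mu_n)\to0$ almost surely.

**(B)** [8, Theorem 1.2] If two densities $\rho_1,\rho_2$ on a Euclidean ball have equal mass and values in $[1/\alpha,\alpha]$, then $d_\infty(\rho_1,\rho_2)\le C\|\rho_1-\rho_2\|_\infty$. Here $C$ depends only on $\alpha$ and the ball.

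**(C)** As $x\to\infty$, the integral $\int_0^xP(\sqrt y)^2dy$ is asymptotic to a positive multiple of $x^{3/2}$ if $m=2$ (Cramér [4]), and of $x^2\log x$ if $m=3$ (Jarník [15]). Hence, in these dimensions, $P_\ell(u)=\ell^mP(u/\ell)$ satisfies
$$\|P_\ell\|_{L^2(1,2)}\asymp\|P_\ell\|_{L^2(0,2)}\asymp\Omega(\ell)\qquad(\ell\to0).\tag{1.7}$$

## 2 Counting pairs of points

Call a signed measure $\omega$ on $\mathbb R^m$ a *$\delta$-fluctuation with constant $A$* if it is supported in $B(A)$ and, for all $z$ and all $s\ge\delta$,
$$|\omega|(B(z,s))\le As^m,\qquad\Big|\int u\,d\omega\Big|\le A\delta s^m(\|u\|_\infty+\operatorname{Lip}u)\tag{2.1}$$
for every Lipschitz $u$ vanishing outside $B(z,s)$. Sums, and products with bounded Lipschitz functions, are again $\delta$-fluctuations with controlled constants. In this section constants may depend on $A$. Put
$$\tau_0=\begin{cases}\delta^{5/3},&m=2,\\ \delta^2,&m\ge3,\end{cases}\qquad\tau_1=\delta^{2m/(m+1)}.$$

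**Proposition 5.** *For $\delta$-fluctuations $\omega_1,\omega_2$ and $0<\tau\le1$, let*
$$Q(t)=(\omega_1\otimes\omega_2)\{|z-z'|\le t\},\qquad S_\tau(t)=(|\omega_1|\otimes|\omega_2|)\big\{\big||z-z'|-t\big|\le\tau\big\}.$$
*Then*
$$\|Q\|_{L^2(0,2)}\le C\Omega(\delta),\qquad\|S_\tau\|_{L^2(0,2)}\le C(\tau+\tau_0),\tag{2.2}$$
$$\sup_{[0,2]}|Q|\le C\tau_1,\qquad\sup_{[0,2]}S_\tau\le C(\tau+\tau_1).\tag{2.3}$$

We first prove two lemmas about radial measures. Hats denote the unitary Fourier transform. Let $E_s(x)=e^{-|x|^2/(2s^2)}$ and $G_s=(2\pi s^2)^{-m/2}E_s$.

**Lemma 6.** *If $g\ge0$ is a finite radial measure, then*
$$\|g*G_s\|_2^2\asymp\iint\frac{e^{-(|x|-|y|)^2/(4s^2)}}{s\,(s^2+|x||y|)^{(m-1)/2}}\,dg(x)dg(y).\tag{2.4}$$
*For $0<s\le s'$,*
$$\|g*G_s\|_2^2\le C\frac{s'}s\|g*G_{s'}\|_2^2+Cs^{-m}g(B(s'))^2.\tag{2.5}$$

*Proof.* The left side of (2.4) equals $\iint G_{\sqrt2s}(x-y)\,dg\,dg$. Average over the direction of $y$, using that the mean of $e^{-a(1-\theta_1)}$ over $\theta\in S^{m-1}$ is comparable to $(1+a)^{-(m-1)/2}$ for $a\ge0$. This gives (2.4).

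If $|x|,|y|\ge s'$, the integrand of (2.4) at scale $s$ is at most $Cs'/s$ times that at scale $s'$. This handles the part of $g$ outside $B(s')$. For the part inside, use $\|G_s\|_2^2=Cs^{-m}$. ∎

Define
$$N_g(q,R)=\|(E_qg)*G_{1/R}\|_2^2 .$$
This is nondecreasing in $R$, by Plancherel's theorem. It is nondecreasing in $q$ if $g\ge0$, and $N_g\le N_{g'}$ if $|g|\le g'$. For finite $g$ it equals $\|E_R\,(\hat g*G_{1/q})\|_2^2$.

For $s\le R$, the inequality $|y|^2\le2|\xi|^2+2|\xi-y|^2$ gives
$$E_R(\xi)G_s(\xi-y)\le2^mG_{2s}(\xi-y)E_{2R}(y).$$
The same holds with $\xi$ and $y$ exchanged. Therefore, if $\hat g\ge0$ and $qR\ge1$,
$$N_g(q,R)\le CN_{\hat g}(2R,q/2),\qquad N_{\hat g}(R,q)\le CN_g(q/2,2R).\tag{2.6}$$
Here and below we identify $\hat g$ with the measure $\hat g\,d\xi$.

**Lemma 7.** *Let $g$ be a finite radial measure with $g\ge0$, $\hat g\ge0$, and $g(B(s))\le As^m$ for $s\ge1$. Put $m'=\max\{m,5/2\}$. Then*
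$$N_g(q,R)\le C\big(q^m+qR^{m'-1}\big)\qquad(1\le R\le q).$$

*Proof.* We have $\hat g(B(1))\le C\int E_1\hat g=C\int E_1\,dg\le C$. Applying (2.5) to $E_qg$ gives
$$N_g(q,q)\le C\frac qRN_g(q,R)+Cq^m.$$
Applying (2.6), then (2.5) to $E_{2R}\hat g$, then (2.6) again gives
$$N_g(q,R)\le CN_{\hat g}(2R,q)\le C\frac qRN_{\hat g}(2R,R)+Cq^m\le C\frac qRN_g(4R,4R)+Cq^m.\tag{2.7}$$
Write $N(q)=N_g(q,q)$ and take $R=q/K$. For $q\ge K\ge1$ we obtain
$$N(q)\le C_1K^2N(4q/K)+C_1Kq^m,$$
with $C_1$ independent of $K$.

Since $m'>2$, we can fix $K\ge8$ with $C_1K^2(4/K)^{m'}\le1/2$. The growth assumption bounds $N$ on $[1,K]$. Induction over dyadic ranges of $q$ then gives $N(q)\le Cq^{m'}$ for all $q\ge1$. Insert this in (2.7). ∎

### 2.1 Proof of Proposition 5

For $Q$, polarization reduces us to $\omega_1=\omega_2=\omega$. The bounds for $S_\tau$ will use only the support condition and the first inequality in (2.1). Replacing both measures by $|\omega_1|+|\omega_2|$ gives the same reduction there.

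Let $g$ and $g^+$ be the rotational averages of the images of $\omega\otimes\omega$ and $|\omega|\otimes|\omega|$ under $(z,z')\mapsto z-z'$. Then $|g|\le g^+$, and $g^+(B(s))\le Cs^m$ for $s\ge\delta$. The transform $\hat g$ is the rotational average of $(2\pi)^{m/2}|\hat\omega|^2$, so it is nonnegative, and so is $\widehat{g^+}$. Moreover,
$$Q(t)=g\{|x|\le t\},\qquad S_\tau(t)=g^+\big\{\big||x|-t\big|\le\tau\big\}.$$
All sums over $\Lambda\ge1$ below are dyadic.

*Step 1: Fourier mass.* Fix a smooth radial probability density $\psi$ supported in $B(1)$, and put $\psi_s=s^{-m}\psi(\cdot/s)$. Since $\hat\psi\ge c$ on $B(1)$, we have $\hat g(B(\Lambda))\le C\|\omega*\psi_{1/\Lambda}\|_2^2$, and similarly for $g^+$.

For $1\le\Lambda\le1/\delta$, (2.1) gives $|\omega*\psi_{1/\Lambda}|\le C\delta\Lambda$, and this function is supported in $B(A+1)$. For all $\Lambda\ge1$, the function $|\omega|*\psi_{1/\Lambda}$ has bounded integral and supremum at most $C(1+(\delta\Lambda)^m)$. Hence
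$$\hat g(B(\Lambda))\le C\max\{(\delta\Lambda)^2,(\delta\Lambda)^m\},\qquad\widehat{g^+}(B(\Lambda))\le C(1+(\delta\Lambda)^m).\tag{2.8}$$

*Step 2: a fixed radius.* The Fourier transforms of spheres and of balls of bounded radius are $O((1+|\xi|)^{-(m-1)/2})$ and $O((1+|\xi|)^{-(m+1)/2})$, respectively. Majorize the shell defining $S_\tau$ by the convolution of $\psi_\tau$ with a shell of twice the width. Parseval's identity and (2.8) give
$$S_\tau(t)\le C\tau\sum_\Lambda\frac{1+(\delta\Lambda)^m}{\Lambda^{(m-1)/2}(1+\tau\Lambda)^{2m}}\le C\tau\big(1+\delta^m\tau^{-(m+1)/2}\big).$$
This is $O(\tau)$ for $\tau\ge\tau_1$, and monotonicity covers smaller $\tau$.

Convolving the indicator of the ball with $\psi_{\tau_1}$ changes $Q(t)$ by at most $S_{\tau_1}(t)$. Thus
$$|Q(t)|\le C\tau_1+C\sum_{\Lambda\le1/\delta}\delta^2\Lambda^{(3-m)/2}+C\sum_{\Lambda>1/\delta}\frac{\delta^m\Lambda^{(m-1)/2}}{(1+\tau_1\Lambda)^{2m}}\le C\tau_1 .$$
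This proves (2.3).

*Step 3: shells in mean square.* Lemma 7 applies to $g_1=\delta^{-m}g^+(\delta\,\cdot)$, and $N_{g^+}(q,R)=\delta^mN_{g_1}(q/\delta,\delta R)$. It yields
$$N_{g^+}(1,1/\tau_0)\le C,\qquad N_{g^+}(\delta^2\Lambda,\Lambda)\le C\delta^m(\delta\Lambda)^{m'}\quad(\Lambda\ge1/\delta).\tag{2.9}$$
For $\tau_0\le\tau\le1$, Fubini's theorem and (2.4) give
$$\int_0^2S_\tau^2\,dt\le2\tau\,(g^+\otimes g^+)\big\{|x|,|y|\le3,\ \big||x|-|y|\big|\le2\tau\big\}\le C\tau^2N_{g^+}(1,1/\tau)\le C\tau^2.$$
This proves the second bound in (2.2).

*Step 4: balls in mean square.* Let $Q^\flat(t)=(E_1g)\{|x|\le t\}$. Since
$$Q(t)=e^{t^2/2}Q^\flat(t)-\int_0^tue^{u^2/2}Q^\flat(u)\,du,$$
it suffices to bound $Q^\flat$. By Step 3, replacing $E_1g$ by $(E_1g)*\psi_{\tau_0}$ costs $O(\tau_0)$ in $L^2(0,2)$.

The transform of $E_1g$ is $F=\hat g*G_1$. By (2.8), $F\le C\delta^2$ on $B(4)$, so these frequencies contribute $O(\delta^2)$. Let $w$ be the part of $(E_1g)*\psi_{\tau_0}$ with frequencies $|\xi|\ge4$. It is the divergence of the radial vector field with transform $-i\xi\hat w/|\xi|^2$. The divergence theorem and Plancherel's theorem give
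$$\int_0^2\Big|\int_{B(t)}w\Big|^2dt\le C\int\frac{|\hat w|^2}{|\xi|^2}\le C\sum_{\Lambda\ge4}\frac{\Lambda^{-2}}{(1+\delta^2\Lambda)^{m+1}}\int_{\Lambda\le|\xi|<2\Lambda}F^2.\tag{2.10}$$

Let $\hat g_\Lambda$ be the restriction of $\hat g$ to $\Lambda/2\le|\xi|\le4\Lambda$. On the annulus in (2.10), (2.8) gives $F=\hat g_\Lambda*G_1+O(\delta^2e^{-c\Lambda^2})$. For $\Lambda\le1/\delta$, (2.4) and (2.8) give
$$\|\hat g_\Lambda*G_1\|_2^2\le C\Lambda^{1-m}(\delta\Lambda)^4.$$
For $\Lambda>1/\delta$, put $s=\max\{1,(2\delta^2\Lambda)^{-1}\}$. Then $s\le\Lambda/2$, so $\hat g_\Lambda(B(s))=0$. Using (2.5), (2.6), $|g|\le g^+$ and (2.9) in turn,
$$\begin{aligned}\|\hat g_\Lambda*G_1\|_2^2&\le CsN_{\hat g}(\Lambda,1/s)\le CsN_g\big(1/(2s),2\Lambda\big)\\&\le CsN_{g^+}(2\delta^2\Lambda,2\Lambda)\le C\delta^{m-1}(\delta\Lambda)^{m'-1}(1+\delta^2\Lambda).\end{aligned}$$
Consequently (2.10) is at most
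$$C\delta^4\sum_{\Lambda\le1/\delta}\Lambda^{3-m}+C\delta^{m+1}\sum_{\Lambda>1/\delta}\frac{(\delta\Lambda)^{m'-3}}{(1+\delta^2\Lambda)^m}.$$
This is $O(\delta^3)$ for $m=2$, $O(\delta^4\log(1/\delta))$ for $m=3$, and $O(\delta^4)$ for $m\ge4$. ∎

### 2.2 Local Dirichlet forms

Let $\omega$ be a $\delta$-fluctuation. Let $\chi$ satisfy $\|\chi\|_\infty+\operatorname{Lip}\chi\le C$, and let $\varrho(z,z')\ge0$ differ from $|z-z'|$ by at most $\gamma\le1$. For $t\in[1,2]$ put
$$I_t^\varrho(U,V)=\iint\chi(z)\,\eta\Big(\frac{\varrho(z,z')}t\Big)(U(z)-U(z'))(V(z)-V(z'))\,d\omega(z)d\omega(z').$$
We omit the superscript when $\varrho=|z-z'|$.

**Corollary 8.** *If $U,V$ are $1$-Lipschitz, then*
$$|I_t^\varrho-I_t|\le C(\gamma+S_\gamma(t)),\qquad|I_t|\le C\tau_1,\qquad\|I_t\|_{L^2(1,2)}\le C\Omega(\delta),$$
*where $S_\gamma$ is formed with $\omega_1=\omega_2=\omega$.*

*Proof.* The first bound holds because $\eta-\eta(1)\mathbf 1_{[0,1]}$ is Lipschitz on $[0,\infty)$. For the others, subtract constants so that $U$ and $V$ are bounded on $B(A)$, and expand the product into four terms. By (1.2), each has the form $\eta(1)Q(t)+\int_0^1|\eta'(u)|Q(tu)\,du$ for a pair of $\delta$-fluctuations. Apply Proposition 5. ∎

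## 3 Kernel-based approximation of the Laplacian

We begin with the bias. It is of second order although $p$ is only Lipschitz.

**Lemma 9.** *For small $r$ and $f,g\in H^2(\mathcal M)$,*
$$|b_r^\mu(f,g)-D(f,g)|\le Cr^2\|f\|_{H^2}\|g\|_{H^2}.$$
*There is $k_0$ such that, if $k\ge k_0$, then $b_r^\mu(f)\le D(f)-cr^2\|f\|^2$ for all $f\in\mathcal W$ and all small $r$.*

*Proof.* For the first claim it suffices to take $f=g$ smooth. Define
$$\tilde b_r(f)=\frac1{\sigma r^{m+2}}\int_{T\mathcal M}\eta(|v|/r)\,(f(\exp_xv)-f(x))^2\,p(x)p(\exp_xv).$$
By Section 1.6 and the monotonicity of $\eta$,
$$(1-Cr^2)\tilde b_r\le b_r^\mu\le(1+Cr^2)\tilde b_{r+Cr^3}.\tag{3.1}$$

As in [1, 6], we use the geodesic flow $\Phi_s$, which preserves $|v|$ and the volume of $T\mathcal M$. For $a(s)=df(\Phi_s(x,v))$ we have
$$(f(\exp_xv)-f(x))^2=\int_0^1a^2\,ds-\operatorname{Var}(a),$$
where the variance is taken over $s\in[0,1]$. Let $W_r(f)$ be the integral defining $\tilde b_r$ with $\operatorname{Var}(a)$ in place of the square. Since $\operatorname{Var}(a)\le\int_0^1|a'|^2$, we have $0\le W_r(f)\le Cr^2\|\nabla^2f\|^2$.

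Put $p_s=p(\exp_x(sv))$. Changing variables by the flow,
$$\tilde b_r(f)+W_r(f)=\frac1{\sigma r^{m+2}}\int_0^1\!\int_{T\mathcal M}\eta(|v|/r)\,df(v)^2\,p_{-s}\,p_{1-s}\,ds.$$
Now
$$p_{-s}p_{1-s}=p_0^2+p_0(p_{-s}-p_0)+p_0(p_{1-s}-p_0)+O(r^2),$$
and the first term contributes exactly $D(f)$. The function $H=\eta(|v|/r)\,df(v)^2p_0$ is even in $v$. Thus, for $|s|\le1$,
$$\int H(p_s-p_0)=\int H(p_{-s}-p_0)=\int(H\circ\Phi_s)(p_0-p_s).$$
Averaging the first and last expressions shows that they equal $-\frac12\int(H\circ\Phi_s-H)(p_s-p_0)$. Here $|p_s-p_0|\le Cr$, and differentiation along the flow gives
$$\int|H\circ\Phi_s-H|\le Cr^{m+3}\|\nabla f\|(\|\nabla f\|+\|\nabla^2f\|).$$
Therefore
$$\tilde b_r(f)=D(f)-W_r(f)+O\big(r^2\|\nabla f\|(\|\nabla f\|+\|\nabla^2f\|)\big).\tag{3.2}$$
With (3.1), this proves the first claim.

For smooth $f$, Taylor expansion gives
$$r^{-2}W_r(f)\to\frac1{12\sigma}\int_{T\mathcal M}\eta(|v|)\,\nabla^2f(v,v)^2\,p^2\ge c\|\nabla^2f\|^2.$$
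The forms $r^{-2}W_r$ are uniformly bounded on $H^2$. So the convergence holds on all of $H^2$, uniformly on bounded subsets of $\mathcal W$. By (3.1), (3.2) and Young's inequality,
$$r^{-2}(b_r^\mu(f)-D(f))\le C_0\|\nabla f\|^2-c_0\|\nabla^2f\|^2+o(1),$$
with $c_0,C_0$ independent of $k$. A unit $f\in\mathcal W$ satisfies $\|\nabla f\|^2\le C\lambda$ and $\lambda=\|\Delta f\|\le C(\|\nabla^2f\|+\|\nabla f\|)$, again independently of $k$. The right side is therefore negative and bounded away from zero once $\lambda$ is large. ∎

**Lemma 10.** *Let $\nu$ be a probability measure with $d_\infty(\mu,\nu)\le\varepsilon$, and let $\zeta=\nu-\mu$.*

1. *If $\tilde\chi$ is a fixed Lipschitz function supported in $B(L-1)$, then $\tilde\chi\,h^{-m}(z_a)_\sharp(\zeta|_{B_a})$ is a $\delta$-fluctuation with constant $C$.*
2. *For $r\in[h,2h]$ and unit $f\in\mathcal V$,*
$$b_r^\nu(f)=D(f)+b_r^\zeta(f)+O(h^2+\varepsilon),\qquad\|f\|_{L^2(\nu)}^2=1+O(\varepsilon).$$

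*Proof.* (1) The mass bound follows from $\nu(B_{\mathcal M}(x,s))\le\mu(B_{\mathcal M}(x,s+\varepsilon))$. For $u$ as in (2.1), the function $(u\tilde\chi)\circ z_a$ has Lipschitz constant at most $C(\|u\|_\infty+\operatorname{Lip}u)/h$. The $\varepsilon$-neighborhood of its support has $\mu$-measure at most $C(hs)^m$. Integrate its increment against a coupling of $\mu$ and $\nu$.

(2) The norm estimate holds because $f$ is Lipschitz. Since $b_r^\nu=b_r^\mu+2b_r^{\zeta,\mu}+b_r^\zeta$, Lemma 9 leaves only the middle term. By (1.3), $b_r^{\zeta,\mu}(f)=\int\Theta\,d\zeta+O(h^2)$, where
$$\Theta(x)=\frac1{\sigma r^{m+2}}\int_{T_x\mathcal M}\eta(|v|/r)\,(f(\exp_xv)-f(x))^2\,p(\exp_xv)\,dv.$$
Express $v$ in a smooth local orthonormal frame. In normal coordinates at $y_a$, the derivative of $x\mapsto\exp_xv$ is the identity plus $O(h)$. By (1.6), the $x$-derivative of $f(\exp_xv)-f(x)$ is then $O(hZ_a)$ on $B_{\mathcal M}(y_a,2h)$. Hence $\Theta$ is $CZ_a$-Lipschitz there, and
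$$\Big|\int\Theta\,d\zeta\Big|\le C\varepsilon\sum_ah^mZ_a\le C\varepsilon.\qquad∎$$

**Lemma 11.** *Let $X\in\mathcal X_\varepsilon$, $r\in[h,2h]$, and let $f\in\mathcal W$ have unit norm. For every $v:X\to\mathbb R$,*
$$\big|b_r^{\mu_n}(f,v)-\lambda\langle f,v\rangle_{L^2(\mu_n)}\big|\le C(h+\delta)\beta,\qquad\beta^2:=b_r^{\mu_n}(v)+\|v\|_{L^2(\mu_n)}^2.$$

*Proof.* Put $V=v\circ T$, and let $V_a$ be its $\mu$-average over $B_a$. If $d(x,y)\le h/4$, then $|Tx-Ty|\le r/2$. Since $\eta(1/2)>0$,
$$\iint_{d(x,y)\le h/4}|V(x)-V(y)|^2\,d\mu\,d\mu\le Ch^{m+2}\beta^2.$$
Cover $B_a$ by boundedly many balls of radius $h/20$ centered in it. The union of two intersecting balls has diameter less than $h/4$. Comparing averages along chains of these balls, and summing over $a$, gives
$$\sum_a\int_{B_a}|V-V_a|^2d\mu\le Ch^2\beta^2.\tag{3.3}$$

Let $\tilde V=\sum_aV_a\chi_a$. On $B_{\mathcal M}(y_a,h)$ we have $\tilde V-V_a=\sum_b(V_b-V_a)\chi_b$. For the indices $b$ that occur, $\mu(B_a\cap B_b)\ge ch^m$. So $h^m|V_a-V_b|^2$ is controlled by the terms $a$ and $b$ of (3.3). It follows that
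$$\|V-\tilde V\|\le Ch\beta,\qquad\|\tilde V\|_{H^2}\le C\beta/h.\tag{3.4}$$

Consider the antisymmetric kernel
$$Y(x,y)=\eta\Big(\frac{|Tx-Ty|}r\Big)(f(Tx)-f(Ty))-\eta\Big(\frac{|x-y|}r\Big)(f(x)-f(y)).$$
It vanishes for $d(x,y)>3h$, and $\int|Y(x,y)|\,d\mu(y)\le Ch^m\varepsilon$ by (1.4). Using $|V(x)-V(y)|\le|V(x)-V_a|+|V(y)-V_a|$ and (3.3), we get
$$|b_r^{\mu_n}(f,v)-b_r^\mu(f,V)|\le\frac{C\varepsilon}{h^2}\sum_a\int_{B_a}|V-V_a|\,d\mu\le C\delta\beta.$$

Next, $b_r^\mu(f,\cdot)$ is the $L^2(\mu)$ pairing with
$$\Delta_rf(x)=\frac2{\sigma r^{m+2}}\int\eta\Big(\frac{|x-y|}r\Big)(f(x)-f(y))\,d\mu(y).$$
For $x\in B_{\mathcal M}(y_a,h)$ and $|w|\le3h$, (1.6) gives
$$(f(x)-f(\exp_xw))\,p(\exp_xw)=-p(x)\,df(w)+O(h^2Z_a).$$
The leading term is odd in $w$. With (1.3), this gives $|\Delta_rf(x)|\le CZ_a$, so $\|\Delta_rf\|\le C$. By (3.4) and Lemma 9,
$$b_r^\mu(f,V)=b_r^\mu(f,\tilde V)+O(h\beta)=D(f,\tilde V)+O(h\beta).$$
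Finally, $D(f,\tilde V)=\lambda\int f\tilde V\,d\mu=\lambda\int(f\circ T)V\,d\mu+O(h\beta)$. ∎

## 4 Convergence of eigenvalues

**Proposition 12.** *For $X\in\mathcal X_\varepsilon$ and $r\in[h,2h]$, there is a unit $f\in\mathcal W$ such that*
$$\lambda_k(X,r)-\lambda=b_r^{\mu_n-\mu}(f)+O(h^2+\delta^2).$$

*Proof.* Put $\theta=h+\delta$, so that $\varepsilon\le\theta^2$. Write $\lambda_i=\lambda_i(X,r)$, with orthonormal eigenvectors $u_i$, and let $\mathcal I=\{i:\lambda_i(\mathcal M)=\lambda\}$. Applying (1.1) to the indices up to $1+\max\mathcal I$ shows that
$$|\lambda_i-\lambda|\ge c(1+\lambda_i)\qquad(i\notin\mathcal I).$$
For a unit $f\in\mathcal W$, expand $f|_X=\sum c_iu_i$. Lemma 11 with $v=\sum_{i\notin\mathcal I}\operatorname{sign}(\lambda_i-\lambda)c_iu_i$ then gives
$$\sum_{i\notin\mathcal I}(1+|\lambda_i-\lambda|)\,c_i^2\le C\theta^2.$$
Hence $\sum_{i\in\mathcal I}c_i^2=1+O(\theta^2)$. The linear map $f\mapsto(c_i)_{i\in\mathcal I}$ is therefore injective on $\mathcal W$, and so bijective. Choose a unit $f$ with $c_i=0$ for $i\in\mathcal I\setminus\{k\}$. By Lemma 10,
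$$(\lambda_k-\lambda)c_k^2=b_r^{\mu_n}(f)-\lambda\|f\|_{L^2(\mu_n)}^2+O(\theta^2)=b_r^{\mu_n-\mu}(f)+O(\theta^2).$$
Since $c_k^2=1+O(\theta^2)$ and $|\lambda_k-\lambda|\le C$, the claim follows. ∎

*Proof of Theorem 2.* Let $\zeta=\mu_n-\mu$. Let $\omega_a$ be the fluctuation of Lemma 10, with a cutoff equal to $1$ on $B(6)$. For $f,g\in\mathcal W$, inserting $\sum_a\chi_a(x)=1$ gives
$$b_{th}^\zeta(f,g)=\frac1{\sigma t^{m+2}}\sum_ah^m\,I_t^{\varrho_a}\big(h^{-1}f\circ z_a^{-1},\,h^{-1}g\circ z_a^{-1}\big).\tag{4.1}$$
The $a$-th form uses $\omega_a$, the weight $\chi_a\circ z_a^{-1}$, and $\varrho_a(z,z')=h^{-1}|z_a^{-1}(z)-z_a^{-1}(z')|$. By (1.5) we may take $\gamma=Ch^2$.

Let $f,g$ belong to a fixed orthonormal basis of $\mathcal W$. The sum in (4.1) has $O(h^{-m})$ terms. By Corollary 8 and Proposition 5, (4.1) is $O(h^2+\tau_1)$ for every $t$, and $O(h^2+\Omega(\delta))$ in $L^2(1,2)$. Summing over pairs of basis elements gives the same bounds for the maximum of $|b_{th}^\zeta(f)|$ over unit $f\in\mathcal W$. Apply Proposition 12. ∎

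## 5 Lower bounds

### 5.1 Construction of the point clouds

Let $\nu$ be a probability measure with $d_\infty(\mu,\nu)\le\varepsilon/2$. Draw independent pairs from an optimal coupling and keep the second coordinates. Move the first $n$ of these points by at most $1/n$ to make them distinct. By (A), for almost every draw and all large $n$ this produces clouds $X_n\in\mathcal X_\varepsilon$, and $\mu_n\to\nu$ weakly.

For $r\in[h,2h]$ and unit $f\in\mathcal V$, the normalized integrand of $b_r(f)$ is bounded by $Ch^{-m}$ and is continuous off $\{|x-y|=r\}$. By the portmanteau theorem and $\dim\mathcal V<\infty$,
$$\limsup_n\max_{f\in\mathcal V,\ \|f\|=1}|b_r^{\mu_n}(f)-b_r^\nu(f)|\le Ch^{-m}(\nu\otimes\nu)\{|x-y|=r\}.\tag{5.1}$$
The same bound holds for $b_r^{\mu_n-\mu}-b_r^{\nu-\mu}$, since $\mu$ does not charge these spheres. If $\nu$ is absolutely continuous, the right side vanishes, and the minmax principle gives
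$$\limsup_n\lambda_k(X_n,r)\le\max_{0\ne f\in\mathcal V}\frac{b_r^\nu(f)}{\|f\|_{L^2(\nu)}^2}.\tag{5.2}$$

We now describe the measures $\nu$. Let $\omega$ be a signed measure of total mass zero, supported in $B(A)$ with $A\le L-2$, and invariant under permutations and sign changes of the coordinates. Choose a maximal $(2A+4)h$-separated subfamily $\{y_a\}_{a\in\mathcal A}$, and set
$$\zeta=\sum_{a\in\mathcal A}h^m(z_a^{-1})_\sharp\omega,\qquad\nu=\mu+\zeta.$$
Define
$$\mathcal J(t)=\iint\eta\Big(\frac{|z-z'|}t\Big)|z-z'|^2\,d\omega\,d\omega,\qquad\Sigma(f)=\sum_{a\in\mathcal A}h^m|\nabla f(y_a)|^2.$$
The chosen points are $h$-separated and $Ch$-dense, and $\mathcal V\subset C^1$ is finite-dimensional. Hence $\Sigma(f)\asymp D(f)$ on $\mathcal V$ for small $h$.

**Lemma 13.** *Suppose $\nu\ge0$ and $d_\infty(\mu,\nu)\le\varepsilon/2$. For unit $f\in\mathcal V$ and $t\in[1,2]$,*
$$b_{th}^\zeta(f)=\frac{\mathcal J(t)\,\Sigma(f)}{m\sigma t^{m+2}}+O\big(h^2+\varepsilon+S_{Ch^2}(t)\big),$$
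*where $S$ is formed with $\omega_1=\omega_2=\omega$.*

*Proof.* By Lemma 10, with a cutoff equal to $1$ on $B(A)$ and supported in $B(A+1)$, the measure $\omega$ is a $\delta$-fluctuation. Different patches do not interact. So (4.1) holds with the sum over $\mathcal A$, the measure $\omega$, and weight $1$.

By Corollary 8, replacing $\varrho_a$ by $|z-z'|$ costs $O(h^2+S_{Ch^2}(t))$. By (1.6), the function $h^{-1}f\circ z_a^{-1}$ differs from $z\mapsto\nabla f(y_a)\cdot z$ by a $ChZ_a$-Lipschitz function. By bilinearity and Corollary 8, replacing it by this linear function costs at most $C\sum_ah^m\,hZ_a\tau_1\le C\varepsilon$.

Finally, the symmetry of $\omega$ makes the matrix $\iint\eta(|z-z'|/t)\,(z-z')\otimes(z-z')\,d\omega\,d\omega$ equal to $\mathcal J(t)/m$ times the identity. ∎

### 5.2 Proof of Theorem 3

*Part 1.* Take $\nu=\mu$. Split $f\in\mathcal V$ as $f'+f''$, with $f''\in\mathcal W$ and $f'\perp\mathcal W$. The spectral gap below $\lambda$ and Lemma 9 give, for small $r$,
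$$b_r^\mu(f)-\lambda\|f\|^2\le-c\|f'\|^2+Cr^2\|f'\|\|f\|-cr^2\|f''\|^2\le-c'r^2\|f\|^2.$$
By (5.2), $\liminf_n|\lambda_k(X_n,r)-\lambda|\ge ch^2$ for every $r\in[h,2h]$. This bounds $\mathrm{err}_k$, and Fatou's lemma bounds $\overline{\mathrm{err}}_k$.

*Part 2.* The function $K(z)=\eta(|z|)|z|^2$ is continuous at the origin and vanishes there. If $\hat K\ge0$, then
$$\int\hat K=\lim_{R\to\infty}\int E_R\hat K=(2\pi)^{m/2}K(0)=0,$$
which is impossible. Hence $\hat K<0$ on an open annulus. A nonzero real radial Schwartz function $w$ with Fourier support in this annulus has mean zero and satisfies $\iint K(z-z')w(z)w(z')<0$. By approximation in $L^1$, some radial $w_0\in C_c^\infty$ has the same two properties. Its support determines $A$ and $L$.

Take $\omega=c_1\delta\,w_0\,dz$. The densities $\rho_a$ of $h^{-m}(z_a)_\sharp\mu$ are uniformly bounded above and below, and $z_a^{-1}$ is $2h$-Lipschitz. By (B), a small fixed $c_1$ ensures $\nu\ge0$ and $d_\infty(\mu,\nu)\le\varepsilon/2$.

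By continuity, $\mathcal J(t)\le-c\delta^2$ on a fixed interval $[1,1+c]$. Also $S_{Ch^2}\le Ch^2$, since $\omega$ has bounded density. For these $t$, (5.2) and Lemmas 10 and 13 give
$$\limsup_n\lambda_k(X_n,th)\le(1-c\delta^2)\lambda+C(h^2+h\delta)\le\lambda-c'\delta^2+C'h^2.$$
Take $t=1$ for $\mathrm{err}_k$, and use Fatou's lemma for $\overline{\mathrm{err}}_k$.

*Part 3.* Fix a smooth radial $\varphi$ with $0\le\varphi\le1$ that is positive exactly on $B(2)$, and let $A=3$. For $0<\ell\le c_1\delta$, put
$$\omega=c_2\,\varphi\cdot\Big(\ell^m\sum_{j\in\mathbb Z^m}[\ell j]-\kappa\,dz\Big).$$
Here $c_2>0$ is a fixed constant with $4c_2\le\rho_a$ for all $a$, and $\kappa$ makes the total mass zero. Poisson summation gives $\kappa=1+O(\ell^3)$, so $\nu\ge0$.

Let $C_j$ be the cube of side $\ell$ centered at $\ell j$. The density
$$\rho_a-c_2\kappa\varphi+c_2\sum_j\varphi(\ell j)\mathbf 1_{C_j}$$
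has the same mass as $\rho_a$ on $B(3)$ and differs from it by $O(\ell)$. By (B), it is within transportation distance $C\ell$ of $\rho_a$. Collapsing each term of the sum to the center of its cube produces $\rho_a+\omega$, with displacement at most $\sqrt m\,\ell$. Thus $d_\infty(\mu,\nu)\le Ch\ell\le\varepsilon/2$ for a small fixed $c_1$.

We claim that
$$\|\mathcal J\|_{L^2(1,2)}\ge c\,\Omega(\ell).\tag{5.3}$$
Let $\Psi=\varphi*\varphi$. It is radial and positive on $B(4)$, and we also write $\Psi$ for its radial profile. Poisson summation gives, uniformly in $z$,
$$\ell^m\sum_i\varphi(\ell i)\varphi(z-\ell i)=\Psi(z)+O(\ell^3).$$
The image of $\omega\otimes\omega$ under $(z,z')\mapsto z-z'$ is therefore $c_2^2\Psi\cdot(\ell^m\sum_j[\ell j]-dz)$, up to $O(\ell^3)$ in total variation. Integrating by parts in the radius,
$$c_2^{-2}\mathcal J(t)=\eta(1)t^2\Psi(t)P_\ell(t)-\int_0^t\partial_u\big(\eta(u/t)u^2\Psi(u)\big)P_\ell(u)\,du+O(\ell^3).$$
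Since $\eta(1)>0$, (1.7) shows that the first term has norm at least $c\,\Omega(\ell)$.

The integral operator in the second term has a bounded kernel independent of $\ell$, so it is compact from $L^2(0,2)$ to $L^2(1,2)$. The functions $P_\ell/\Omega(\ell)$ are bounded in $L^2(0,2)$ by (1.7), and they tend weakly to zero. Indeed, for $u\in C_c^\infty(0,2)$, the integral $\int uP_\ell$ is the Riemann sum error of the smooth compactly supported function $z\mapsto\int_{|z|}^\infty u$, which is $O(\ell^3)$. The second term thus has norm $o(\Omega(\ell))$, proving (5.3).

Only pairs of atoms in a common patch contribute to the right side of (5.1). At $r=th$ it is therefore at most $CS_{Ch^2}(t)$. Since $\Sigma(f)\ge c$ for unit $f\in\mathcal W$, Proposition 12 and Lemma 13 give, for every $t\in[1,2]$,
$$\liminf_n|\lambda_k(X_n,th)-\lambda|\ge c|\mathcal J(t)|-C\big(h^2+\delta^2+S_{Ch^2}(t)\big).\tag{5.4}$$
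Choose $\ell=c_1\delta$. By Fatou's lemma, (5.3) and (2.2),
$$\overline{\mathrm{err}}_k\ge c\,\Omega(\delta)-C(h^2+\delta^2+\tau_0).$$
For $m=2,3$ we have $\delta^2+\tau_0=o(\Omega(\delta))$, which gives the assertion.

For a single prescribed bandwidth $r$, fix $\ell=c_1\varepsilon/r$. For each $t\in[1,2]$, carry out the construction with $h=r/t$. The Euclidean measure $\omega$ is the same for all $t$. Thus (5.4) gives
$$\mathrm{err}_k(\varepsilon,r)\ge c|\mathcal J(t)|-C\big(r^2+(\varepsilon/r)^2+S_{Cr^2}(t)\big)$$
for every $t\in[1,2]$. Take the $L^2(1,2)$ norm as before. ∎

### 5.3 Proof of Proposition 4

Use angular coordinates $(\theta_1,\theta_2)$. Here $\sigma=1/4$ and
$$\lambda_2(\mathcal M)=\dots=\lambda_5(\mathcal M)=\frac1{4\pi^2}<\lambda_6(\mathcal M).$$
Fix a large $R$. Let $X$ be the $N\times N$ grid, and take $\varepsilon=\sqrt2\pi/N$ and $h=2\pi R/N$. Then $\delta=1/(\sqrt2R)$. For large $N$, two grid points are adjacent exactly when they differ by $2\pi j/N$ with $|j|\le R$.

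The four functions $\cos\theta_i,\sin\theta_i$ are graph eigenvectors with the common eigenvalue
$$\frac8{\pi N^2h^4}\sum_{|j|\le R}\Big(1-\cos\frac{2\pi j_1}N\Big).$$
As $N\to\infty$, this tends to $U(R)/(2\pi^3R^4)$, where $U(R)=\sum_{|j|\le R}|j|^2$. Since $U(R)\sim\pi R^4/2$, the eigenvalue is close to $\lambda_2(\mathcal M)$. By (1.1), exactly four graph eigenvalues lie near $\lambda_2(\mathcal M)$, so it equals $\lambda_2(X,h)$.

Letting $N\to\infty$ in the hypothesis gives $U(R)=\pi R^4/2+O(R^{4-a})$. By partial summation,
$$\#\{j:0<|j|\le R\}=\frac{U(R)}{R^2}+2\int_1^R\frac{U(s)}{s^3}\,ds=\pi R^2+O(R^{2-a}).\qquad∎$$

## References

1. D. Burago, S. Ivanov and Y. Kurylev, *A graph discretization of the Laplace–Beltrami operator*, J. Spectr. Theory 4 (2014), 675–714.
2. D. Burago, S. Ivanov and Y. Kurylev, *Spectral stability of metric-measure Laplacians*, Israel J. Math. 232 (2019).
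3. J. Calder and N. García Trillos, *Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs*, Appl. Comput. Harmon. Anal. 60 (2022).
4. H. Cramér, *Über zwei Sätze des Herrn G. H. Hardy*, Math. Z. 15 (1922), 201–210.
5. V. Divol, *Spectral stability of empirical metric-measure Laplacians*, arXiv:2608.23150.
6. N. García Trillos, M. Gerlach, M. Hein and D. Slepčev, *Error estimates for spectral convergence of the graph Laplacian on random geometric graphs towards the Laplace–Beltrami operator*, Found. Comput. Math. 20 (2020). Numbering refers to the arXiv version of January 2018.
7. N. García Trillos, C. Li and R. Venkatraman, *Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds*, arXiv:2506.00171.
8. N. García Trillos and D. Slepčev, *On the rate of convergence of empirical measures in ∞-transportation distance*, Canad. J. Math. 67 (2015), 1358–1383.
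9. E. Hlawka, *Über Integrale auf konvexen Körpern I*, Monatsh. Math. 54 (1950).
10. A. Iosevich, E. Sawyer and A. Seeger, *Mean square discrepancy bounds for the number of lattice points in large convex bodies*, J. Anal. Math. 87 (2002), 209–230.
11. A. Iosevich and M. Rudnev, *Endpoint bounds for the non-isotropic Falconer distance problem associated with lattice-like sets*, arXiv:math/0409283.
12. A. Iosevich and M. Rudnev, *On distance measures for well-distributed sets*, arXiv:math/0601501.
13. P. Mattila, *Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets*, Mathematika 34 (1987), 207–228.
14. W. Müller, *On the average order of the lattice rest of a convex body*, Acta Arith. 80 (1997), 89–100.
15. V. Jarník, *Über die Mittelwertsätze der Gitterpunktlehre V*, Časopis Pěst. Mat. Fys. 69 (1940), 148–174.
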